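\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PPP}{\mathcal{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Venn--Abers regressors for the true label:\\ the price of undoing Winsorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When labels are unbounded, inductive Venn--Abers regressors are known to be valid
  only for a Winsorized version of the test label.
  We ask how much wider their intervals must be to become valid for the label itself.
  Suppose that the labels outside a known interval of unit length
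  can shift the mean by at most $\delta$.
  We show that a simple random stretching of the intervals gives exact validity
  for every sample size, and that for large samples
  it adds at most $(2+o(1))\delta\ln(1/\delta)$ to the expected width.
  A lower bound for arbitrary regressors shows that this price is optimal,
  including the constant $2$.
  The standard symmetry argument cannot give such a result,
  since the calibrated selector necessarily depends on the data-generating distribution.
  Under a bound on the second moment of the labels and with $k$ calibration examples,
  we obtain valid intervals of expected width $O((\ln k/k)^{1/3})$,
  whereas the basic Winsorized regressor can have expected width of order $k^{-1/4}$ or more.
\end{abstract}

\section{Introduction}

Our topic is estimating the conditional mean of an unbounded real-valued label $Y$
from an object $X$ and a sequence of IID examples.
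\citet{PV26} proposed an algorithm for this problem,
the inductive Venn--Abers regressor (IVAR),
whose finite-sample guarantee involves three concessions.
The target is a perfectly calibrated estimate rather than the regression function.
The output is an interval containing this estimate rather than the estimate itself.
Finally, the estimate is calibrated for a Winsorized label $Y'$,
which agrees with $Y$ with high probability.

The first two concessions are common to all Venn predictors,
but the third one changes the quantity being estimated.
Two random variables that agree with high probability may have very different means.
For an insurer, the claims altered by Winsorization may be those that matter most.
This suggests the question of this paper:
can we withdraw the third concession and pay for it with the second,
and if so, what is the exchange rate?

Something has to be known about the tails,
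since valid intervals cannot shrink if we only know that $\E|Y|\le1$
(Theorem~\ref{thm:moments-lower}).
But even strong knowledge seems useless at first.
The usual proof of validity of a Venn predictor
exhibits the calibrated estimate as a fixed function
of the calibration and test examples.
Any regressor admitting such a proof for the true label
always outputs $(-\infty,\infty)$,
even if the labels are known to be sub-Gaussian (Theorem~\ref{thm:universal}).

The definition of validity, however, only requires the calibrated estimate to exist,
and allows it to depend on the data-generating distribution.
Using this freedom we show that the IVAR becomes exactly valid for $Y$
after its intervals are stretched in a simple way (Theorem~\ref{thm:validity}).
The algorithm only needs a bound $\delta$ on the contribution of the labels
outside a given interval.
With the length of that interval as the unit,
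the exchange rate is $2\delta\ln(1/\delta)$
(Theorems~\ref{thm:price} and~\ref{thm:sharp}).
This is low enough to allow heavy trimming of the labels.
As a result, under a moment condition we improve on the basic IVAR
both in validity and in worst-case width (Sect.~\ref{sec:moments}).

\section{Comparisons with Literature}

Venn--Abers predictors were introduced for binary labels
\citep{VP14,VPF15}.
They were carried over to regression and to general loss functions
by \citet{LA24,LA25}.
These methods try every possible value of the test label,
and so for mean regression their output is bounded only when the labels are.

Two ways around this difficulty are known, and they are the closest work to ours.
\citet{PV26} keep the calibrated estimate inside the interval
but change the label on an event of small probability.
\citet{GZ26} keep the label
but let the calibrated estimate leave the interval on an event of small probability.
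Neither approach needs a known bound on the tails.
We do need one, and in return there is no exceptional event of either kind.
As far as we know, ours is the first Venn-type regressor for unbounded labels
whose intervals are bounded, shrink to zero width,
and always contain an estimate that is perfectly calibrated for the true label.

For bounded labels, it is known that the effect of one label on its own isotonic fit
leads to excess losses of order $k^{-1/2}$;
see \citet{KKM17} and, for binary Venn--Abers predictors, \citet{Man26}.
\citet{GZ26} show that their intervals shrink under structural assumptions.
Our auxiliary Lemma~\ref{lem:width} is a bound of the $k^{-1/2}$ kind
that takes a moment condition into account.

Several of our tools are classical.
The criterion of validity in Lemma~\ref{lem:criterion}
follows the method of \citet{Str65}.
In the study of calibration,
the minimax theorem is used by \citet{Har22},
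and duality for couplings with a calibrated variable by \citet{BGHN23}.
Our lower bounds use rare huge labels, as in \citet{BS56},
and one of them uses polynomial identities, as in \citet{Hal46}.

\section{Stretched Venn--Abers Regressors}
\label{sec:regressors}

We fix a measurable \emph{prediction rule} $R:\mathbf{X}\to\R$ on the object space $\mathbf{X}$.
In applications, $R$ and the parameters introduced below
may be computed from a proper training set,
and then all our statements are conditional on that set.
The calibration examples $(X_1,Y_1),\dots,(X_k,Y_k)$ and the test example $(X,Y)$
are generated independently from a distribution $P$ on $\mathbf{X}\times\R$.
We use lower-case letters for their values,
and write $r_i:=R(x_i)$ and $r:=R(x)$ for the \emph{base predictions}.

\subsection{The IVAR}

We first recall the regressors of \citet{PV26}
for $N$ calibration examples with sorted labels $y_{(1)}\le\dots\le y_{(N)}$.
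The \emph{IVAR} with parameter $m$, where $1\le m<N/2$,
outputs $[\hat y_*,\hat y^*]$ defined as follows.
To find $\hat y^*$, clip the calibration labels to $[y_{(m+1)},y_{(N-m+1)}]$,
add the pair $(r,y_{(N-m+1)})$,
fit isotonic regression of the labels on the base predictions,
and evaluate it at $r$.
To find $\hat y_*$, do the same with the range $[y_{(m)},y_{(N-m)}]$
and the pair $(r,y_{(m)})$.

The \emph{bounded IVAR} is for labels in a known interval $[C_*,C^*]$.
It does no clipping and adds the pairs $(r,C^*)$ and $(r,C_*)$, respectively.

\subsection{Stretching}

Our regressor has three parameters:
a \emph{window} $W=[C_*,C^*]$ of length $D>0$,
a \emph{tail allowance} $\delta\ge0$,
and an integer $m\ge0$.
An example is \emph{regular} if its label is in $W$ and \emph{irregular} otherwise.
The \emph{stretched IVAR} works as follows.
\begin{enumerate}
\item
  Discard the irregular calibration examples
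  and number the remaining ones $1,\dots,N$.
\item\label{it:IVAR}
  Apply the IVAR with parameter $m$ to the remaining examples,
  obtaining $[\hat y_*,\hat y^*]\subseteq W$.
  If $m=0$ or $N\le2m$, use the bounded IVAR instead.
\item
  Set
  \[
    \gamma:=\frac{(m+1)D}{N+1},
    \qquad
    \Delta:=\delta+2\gamma,
    \qquad
    J:=[C_*-\Delta,C^*+\Delta].
  \]
\item
  Let $g_1,\dots,g_N$ be the fitted values of the isotonic regression
  for $(r_1,y_1),\dots,(r_N,y_N)$, and define
  \begin{align*}
    G^+(t)&:=\frac{1}{N+1}\Bigl((t-C^*)_++\sum_{i=1}^N(t-g_i)_+\Bigr),\\
    G^-(t)&:=\frac{1}{N+1}\Bigl((C_*-t)_++\sum_{i=1}^N(g_i-t)_+\Bigr).
  \end{align*}
\item
  Draw $V$ uniformly from $(0,1]$, independently of the data, and set
  \[
    a:=\max\{t\in J:G^+(t)\le\Delta/V\},
    \qquad
    b:=\min\{t\in J:G^-(t)\le\Delta/V\}.
  \]
\item
  Output $[L,U]:=[\min(\hat y_*,b),\max(\hat y^*,a)]$.
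\end{enumerate}
When $\Delta/V$ is small, $a$ is a low level and $b$ is a high level among the fitted values,
so that only the intervals at the two extremes are affected.
Neither $a$ nor $b$ depends on the test object.
Since $G^\pm$ are piecewise linear, both can be found in time $O(k)$
once the base predictions are sorted.
Stretching therefore does not increase the computational complexity of the IVAR.

The idea behind the definition of $a$ is the following.
Suppose that large irregular labels occur for objects whose estimate is $t$.
They create a surplus of up to $\delta$ at level $t$.
Lifting all lower estimates to $t$ would create a deficit of about $G^+(t)$,
and so it is enough to lift the fraction $\delta/G^+(t)$ of them.
We do not know $t$, but the single random number $V$
makes the required fraction available for all $t$ at once.

\section{Validity}

An \emph{interval regressor} is a measurable function
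that maps $k$ calibration examples, a test object, and independent random numbers
to a nonempty closed interval $[L,U]$, possibly infinite.
A \emph{selector} is a random variable $S$ that always belongs to $[L,U]$;
we allow it to use further random numbers.
The regressor is \emph{valid} under $P$ if some selector
is \emph{perfectly calibrated}, meaning $\E(Y\mid S)=S$ a.s.
It is valid for a class of distributions if it is valid under each of them.
This is the property that \citet[Theorem~2]{PV26} establish for bounded labels.

Let $d(y):=\max(y-C_*,C^*-y)$ be the distance from $y$ to the farther end of the window.
We write $\PPP(W,\delta)$ for the class of all $P$ such that
\begin{equation}\label{eq:tail}
  \E\bigl(d(Y)\one_{\{Y\notin W\}}\bigr)\le\delta\Prob(Y\in W).
\end{equation}
This condition involves only the marginal distribution of the labels.
For any $\delta>0$, every integrable $Y$ satisfies it with $W=[-M,M]$ once $M$ is large.

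\begin{theorem}\label{thm:validity}
  For all $k$, $m$, and $R$,
  the stretched IVAR is valid for $\PPP(W,\delta)$.
\end{theorem}

Thus the stretched IVAR never looks at the values of irregular labels,
and yet its intervals contain an estimate that accounts for them exactly.
All proofs are in Appendix~\ref{app:proofs}.

\begin{remark}
  If \eqref{eq:tail} fails, a guarantee of the original kind remains.
  The selector of \citet{PV26} for step~\ref{it:IVAR} still belongs to $[L,U]$,
  and it is perfectly calibrated for the Winsorized label
  given that the test example is regular.
\end{remark}

The selector in Theorem~\ref{thm:validity} depends on $P$,
and the next theorem shows that it has to.
Call a selector \emph{universal} if it is a measurable function
of the $k+1$ examples and the random numbers that does not depend on $P$.
Call a class $\PPP$ \emph{permissive} if there is an example $z_0$
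with the following property:
for every finitely supported $P'$ and all sufficiently small $\epsilon>0$,
the mixture giving weight $1-\epsilon$ to $z_0$ and weight $\epsilon$ to $P'$ is in $\PPP$.
The class $\PPP(W,\delta)$ is permissive when $\delta>0$,
and so are the classes defined by $\E|Y|^p\le1$ and by $\E\exp(Y^2)\le2$.

\begin{theorem}\label{thm:universal}
  Suppose that an interval regressor has a universal selector
  that is perfectly calibrated under every distribution in a permissive class.
  Then, for every calibration set and test object,
  it outputs $(-\infty,\infty)$ with probability one.
\end{theorem}

\section{The Price of Validity}

We now bound the width added by stretching.
Set
\[
  \bar\Delta:=\delta+\frac{2(m+1)(D+\delta)}{k+1}.
\]

\begin{theorem}\label{thm:price}
  For all $k$, $m$, $R$, and $P\in\PPP(W,\delta)$,
  the stretched IVAR satisfies
  \[
    \E(U-L)
    \le
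    \E(\hat y^*-\hat y_*)
    +2\bar\Delta\ln\Bigl(1+\frac{D}{\bar\Delta}\Bigr)+4\bar\Delta.
  \]
\end{theorem}

For $D=1$, $\delta\to0$, and $k\delta/(m+1)\to\infty$,
the added width is at most $(2+o(1))\delta\ln(1/\delta)$.

A matching lower bound has to exclude regressors
that obtain short intervals by ignoring the objects.
We do this by looking at the easiest possible data.
Let $\mathbf{X}=[0,1]$ and $R(x)=x$, and call $P$ \emph{noiseless} if $Y=X$ a.s.
On such data we charge a regressor for the width of its interval
plus the distance from the interval to the correct answer $X$.
The total charge is $\max(U,X)-\min(L,X)$.

\begin{theorem}\label{thm:sharp}
  For each sufficiently small $\delta>0$ there is a noiseless distribution $P_\delta$
  such that, for every $k$, every interval regressor valid for $\PPP([0,1],\delta)$
  satisfies
  \[
    \E\bigl(\max(U,X)-\min(L,X)\bigr)\ge(2-o(1))\,\delta\ln\frac1\delta
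  \]
  under $P_\delta$.
  Here $o(1)$ depends only on $\delta$ and tends to $0$ as $\delta\to0$.
  For the stretched IVAR with $m=0$,
  the left-hand side is at most $2\delta\ln(1+1/\delta)+4\delta+O(k^{-1/2})$
  under every noiseless distribution.
\end{theorem}

The lower bound applies to all interval regressors, whether or not they use isotonic regression.
Notice that $P_\delta$ never produces an irregular label.
The price is paid for the possibility of such labels,
which no amount of data can rule out.

\section{Labels with a Bounded Moment}
\label{sec:moments}

Under a moment condition we can let $\delta$ tend to $0$ as $k$ grows.
Let $\PPP_p$ be the class of all $P$ with $\E|Y|^p\le1$;
other centres and bounds reduce to this case by a change of units.
If $M^p\ge2$ and $P\in\PPP_p$, then $\Prob(|Y|\le M)\ge1/2$ and
$\E((|Y|+M)\one_{\{|Y|>M\}})\le2M^{1-p}$.
Therefore,
\begin{equation}\label{eq:inclusion}
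  \PPP_p\subseteq\PPP\bigl([-M,M],4M^{1-p}\bigr).
\end{equation}

\begin{theorem}\label{thm:moments}
  Let $p>1$ and $k\ge3$.
  Consider the stretched IVAR with $W=[-M,M]$ and $\delta=4M^{1-p}$.
  For both of the following choices it is valid for $\PPP_p$,
  and the bounds hold uniformly over $R$ and $P\in\PPP_p$.
  \begin{enumerate}
  \item[(a)]
    If $m=1$ and $M=(k+1)^{1/p}$, then
    \[
      \E(U-L)\le\E(\hat y^*-\hat y_*)+O\bigl(k^{-(p-1)/p}\ln k\bigr).
    \]
  \item[(b)]
    If $m=0$ and $M=2(k\ln^2k)^{1/(2p-1)}$, then
    \[
      \E(U-L)=O\bigl(k^{-(p-1)/(2p-1)}(\ln k)^{1/(2p-1)}\bigr).
    \]
  \end{enumerate}
\end{theorem}

Choice (a) stays close to the original IVAR with $m=1$.
For each fixed $P\in\PPP_p$ we have $k\Prob(|Y|>M)\to0$,
and so with probability tending to one no example is discarded.
Choice (b) aims at a small total width.
The next theorem provides a benchmark for each choice.

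\begin{theorem}\label{thm:moments-lower}
  \leavevmode
  \begin{enumerate}
  \item[(a)]
    Let $p\ge1$.
    When $P$ is concentrated on one example $(x,0)$,
    every interval regressor valid for $\PPP_p$
    has expected width at least $\e^{-1}(k+1)^{-(p-1)/p}$.
  \item[(b)]
    Let $p>1$, $\mathbf{X}=\R$, and $R(x)=x$.
    There is $c>0$ such that, for all large $k$,
    the original IVAR with $m=1$ has expected width at least $ck^{-(p-1)/(2p)}$
    under some $P\in\PPP_p$.
  \end{enumerate}
\end{theorem}

The IVAR with $m=1$ has zero width when all labels are $0$.
Hence the added width in Theorem~\ref{thm:moments}(a) is optimal up to the factor $\ln k$.
For $p=1$ we see that valid intervals cannot shrink at all.

The two parts (b) show that, for every $p>1$,
the stretched IVAR is polynomially narrower in the worst case than the IVAR with $m=1$.
For $p=2$ the rates are $(\ln k/k)^{1/3}$ and $k^{-1/4}$.
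The gain comes from heavier trimming.
The original IVAR can imitate it by increasing $m$,
but then it changes the test label more often.

\begin{remark}
  The value of the moment is only needed to get validity for all $k$ at once.
  If $\E|Y|^p<\infty$, then $\E(|Y|\one_{\{|Y|>M\}})=o(M^{1-p})$ as $M\to\infty$.
  So both regressors in Theorem~\ref{thm:moments} are exactly valid, from some $k$ on,
  under every distribution with a finite $p$th moment.
\end{remark}

\section{Conclusion}

Given a bound on the tails, Winsorization of the test label
can be exchanged for a small amount of extra width,
and we have found the asymptotically exact rate of exchange.
Our study is purely theoretical, and it leaves several questions open.
\begin{itemize}
\item
  The logarithm in Theorem~\ref{thm:price} is necessary for $\PPP(W,\delta)$.
  We do not know whether it is necessary for the smaller class $\PPP_p$
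  in Theorem~\ref{thm:moments}(a).
\item
  Our tail conditions fix a location and a scale.
  Is exact validity for all $k$ attainable with short intervals
  under a condition on shape alone, such as log-concavity of the distribution of the labels?
\item
  It would be useful to know how stretching affects, on real data,
  the point predictions obtained by merging the two ends of the interval.
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

We write $\E(\xi;A)$ for $\E(\xi\one_A)$.
We use three standard properties of the isotonic regression $f$
fitted to pairs $(r_j,y_j)$ \citep[Chap.~1]{BBBB72}.
\begin{itemize}
\item[(I1)]
  Increasing some of the labels does not decrease any fitted value.
\item[(I2)]
  On each of its level sets (\emph{blocks}), $f$ equals the mean of the labels in that block.
\item[(I3)]
  For every $c$, $\sum_{j:r_j\le c}f(r_j)\le\sum_{j:r_j\le c}y_j$.
\end{itemize}
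They imply that, for every $t$,
\begin{equation}\label{eq:prefix}
  \sum_j(t-f(r_j))_+=\max_{c\in\R}\sum_{j:r_j\le c}(t-y_j).
\end{equation}
Indeed, by (I3) no sum on the right exceeds the left-hand side,
and by (I2) equality holds when the sum runs over the blocks on which $f<t$.

\subsection{Proof of Theorem~\ref{thm:validity}}

We start from a criterion that spares us constructing the selector.

\begin{lemma}\label{lem:criterion}
  Let $L\le U$ be random variables with values in a compact interval $K$,
  and let $Y$ be integrable.
  Suppose that, for every continuous $h:K\to\R$,
  \begin{equation}\label{eq:criterion}
    \E\min_{t\in[L,U]}h(t)(Y-t)\le0.
  \end{equation}
  Then there is a selector $S$ with $\E(Y\mid S)=S$ a.s.
\end{lemma}

\begin{proof}
  Let $\mathcal{M}$ be the set of all distributions of quadruples $(L,U,Y,S)$
  in which $(L,U,Y)$ has the given distribution and $L\le S\le U$.
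  This set is convex, tight, and weakly closed, and hence weakly compact.
  Let $\mathcal{H}$ be the unit ball of $C(K)$.
  The function
  \[
    \phi(\mu,h):=\int h(s)(y-s)\,\mathrm{d}\mu
  \]
  on $\mathcal{M}\times\mathcal{H}$ is affine and continuous in each argument.
  (It is continuous in $\mu$ because the integrand is continuous,
  is bounded in absolute value by $|y|$ plus a constant,
  and $y$ has a fixed integrable distribution.)
  For such a function on a product of two convex sets, the first of them compact,
  the minimax theorem of \citet{Sio58} gives
  $\min_\mu\sup_h\phi=\sup_h\min_\mu\phi$.
  The right-hand side is at most $0$:
  given $h$, take for $S$ the smallest minimizer in \eqref{eq:criterion}.
  So some $\mu$ has $\phi(\mu,h)\le0$ for all $h$,
  and replacing $h$ by $-h$ shows that $\phi(\mu,h)=0$ for all $h$.
  This means that $\E(Y\mid S)=S$ under $\mu$.
  It remains to draw $S$ from its conditional distribution under $\mu$ given $(L,U,Y)$.
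\end{proof}

Let $A$ be the event that the test example is regular, and set $q:=\Prob(A)$.
By \eqref{eq:tail}, $q>0$ and $Y$ is integrable.
On $A$, let $B$ be the bag (multiset) consisting of the $N$ regular calibration examples
and the test example.
Given $A$ and $N$, these $N+1$ examples are IID.
Hence, given $A$ and $B$, the test example is uniformly distributed on $B$
and independent of $V$.
Notice that $\gamma$, $\Delta$, and $J$ depend only on $N$,
and so they are determined both by the calibration set and by $B$.

We next recall the selector of \citet{PV26}.
Clip each label $y_j$ in $B$ to the range between the $(m+1)$th smallest
and the $(m+1)$th largest label in $B$, and call the result $y'_j$.
If step~\ref{it:IVAR} uses the bounded IVAR, set $y'_j:=y_j$.
Let $f_1,\dots,f_{N+1}\in W$ be the fitted values of the isotonic regression
for the pairs $(r_j,y'_j)$.
Write $Y'$ and $S_0$ for the values of $y'_j$ and $f_j$ at the test example.
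Each $y'_j$ lies between the corresponding labels used for computing $\hat y_*$ and $\hat y^*$,
and so (I1) gives $S_0\in[\hat y_*,\hat y^*]$.
By (I2),
\begin{equation}\label{eq:S0}
  \E(Y'\mid B,S_0,V)=S_0\quad\text{on }A.
\end{equation}
If the clipping range is $[c_*,c^*]$,
at most $m$ labels go up, each by at most $c_*-C_*$,
and at most $m$ go down, each by at most $C^*-c^*$.
Therefore,
\begin{equation}\label{eq:moved}
  \sum_j|y_j-y'_j|\le mD.
\end{equation}
The analogues of $G^\pm$ for the bag are
\[
  F^+(t):=\frac1{N+1}\sum_j(t-f_j)_+,
  \qquad
  F^-(t):=\frac1{N+1}\sum_j(f_j-t)_+.
\]

\begin{lemma}\label{lem:stability}
  On $A$, we have $|F^+(t)-G^+(t)|\le\gamma$ and $|F^-(t)-G^-(t)|\le\gamma$ for all $t\in\R$.
\end{lemma}

\begin{proof}
  By symmetry it suffices to prove the first inequality.
  For $t\in W$, write both $(N+1)F^+(t)$ and $(N+1)G^+(t)$ as the maximum in \eqref{eq:prefix}.
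  To pass from the former to the latter we undo the clipping and remove the test example.
  The first operation changes each sum by at most $mD$, by \eqref{eq:moved},
  and the second by at most $D$.
  To the left of $W$ both functions vanish,
  and to the right of $W$ both have slope $1$.
\end{proof}

The intervals $J$ for $N=0,\dots,k$ lie in one compact interval $K$,
and $[L,U]\subseteq J$.
Fix a continuous $h:K\to\R$ and set
\[
  \Psi:=\min_{t\in[L,U]}h(t)(Y-t).
\]
By Lemma~\ref{lem:criterion} it is enough to show that $\E\Psi\le0$.

\paragraph{Step 1: truncating $h$.}
Let $(H,c)$ stand either for $(G,\Delta)$ or, on $A$, for $(F,\Delta-\gamma)$,
and define
\[
  \eta_H:=\max\Bigl\{0,\;
    \max_{t\in J:H^+(t)\ge c}h(t),\;
    \max_{t\in J:H^-(t)\ge c}(-h(t))\Bigr\}.
\]
Then $\eta_G$ is a function of the calibration set and $\eta_F$ is a function of $B$.
By Lemma~\ref{lem:stability},
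\begin{equation}\label{eq:eta}
  \eta_G\le\eta_F\quad\text{on }A.
\end{equation}
Let $h_H$ be $h$ clipped to $[-\eta_H,\eta_H]$.
We claim that
\begin{equation}\label{eq:truncate}
  \Psi\le h_H(s)(Y-s)\quad\text{for all }s\in[\hat y_*,\hat y^*].
\end{equation}
This is obvious if $|h(s)|\le\eta_H$.
Suppose $h(s)>\eta_H$.
The function $H^+$ is continuous and nondecreasing,
with $H^+(C_*)=0<c$ and $H^+(C^*+\Delta)\ge\Delta\ge c$.
So $H^+(\alpha)=c$ for some $\alpha\in J$.
In both cases $G^+(\alpha)\le\Delta$ (for $H=F$ by Lemma~\ref{lem:stability}),
whence $\alpha\le a\le U$.
By the definition of $\eta_H$ we have $h\le\eta_H$ on $[\alpha,C^*+\Delta]$.
Hence $s<\alpha$, and $h(t)=\eta_H$ for some $t\in(s,\alpha]\subseteq[L,U]$.
This gives
\[
  \Psi\le\eta_H(Y-t)\le\eta_H(Y-s)=h_H(s)(Y-s).
\]
The case $h(s)<-\eta_H$ is symmetric, with $H^-$ and $b$ in place of $H^+$ and $a$.

\paragraph{Step 2: irregular test examples.}
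Apply \eqref{eq:truncate} with $H=G$ and $s=\hat y^*\in W$
to get $\Psi\le\eta_Gd(Y)$.
Since $\eta_G$ is independent of the test example, \eqref{eq:tail} yields
\begin{equation}\label{eq:irregular}
  \E(\Psi;A^{\mathrm c})\le\delta q\E\eta_G.
\end{equation}

\paragraph{Step 3: regular test examples.}
We work conditionally on $A$ and $B$ and show that
\begin{equation}\label{eq:regular}
  \E(\Psi\mid B)\le-\delta\eta_F.
\end{equation}
If $\eta_F=0$, this follows from \eqref{eq:truncate}.
Otherwise, by symmetry we may assume that $\eta_F=h(t_0)$
for a point $t_0\in J$ with $F^+(t_0)\ge\Delta-\gamma=\delta+\gamma$.
Set $v:=(\delta+\gamma)/F^+(t_0)\in(0,1]$.
If $V\le v$, Lemma~\ref{lem:stability} gives
\[
  G^+(t_0)\le\frac{\delta+\gamma}{v}+\gamma\le\frac{\Delta}{v}\le\frac{\Delta}{V},
\]
and so $t_0\le a\le U$.
On the event $\{V\le v,\,S_0<t_0\}$ we thus have $t_0\in[L,U]$, and
\[
  \Psi\le\eta_F(Y-t_0)=\eta_F(Y-S_0)-\eta_F(t_0-S_0).
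\]
Outside this event we use \eqref{eq:truncate} with $H=F$ and $s=S_0$.
Altogether,
\[
  \Psi\le\xi\,(Y'-S_0)+\xi\,(Y-Y')-\eta_F(t_0-S_0)_+\one_{\{V\le v\}},
\]
where $|\xi|\le\eta_F$ and, for the given $B$, $\xi$ is a function of $(S_0,V)$.
The conditional expectation of the first term is $0$, by \eqref{eq:S0}.
That of the second is at most $\eta_F\gamma$, by \eqref{eq:moved}.
That of the third is $-\eta_FvF^+(t_0)=-\eta_F(\delta+\gamma)$.
This proves \eqref{eq:regular}.

Finally, \eqref{eq:regular}, \eqref{eq:eta}, and the independence of $\eta_G$ and $A$ give
\[
  \E(\Psi;A)\le-\delta\E(\eta_F;A)\le-\delta\E(\eta_G;A)=-\delta q\E\eta_G.
\]
Adding \eqref{eq:irregular} we obtain $\E\Psi\le0$.

\subsection{Proof of Theorem~\ref{thm:universal}}

We use the following observation here and in the proof of Theorem~\ref{thm:moments-lower}.
Suppose that $Y\ge c$, that $u>c$, and that a selector $S$ satisfies $\E(Y-S;S\le u)=0$.
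Then
\begin{equation}\label{eq:basic}
  \E(Y-c;U\le u)\le\E(Y-c;S\le u)=\E(S-c;S\le u)\le u-c.
\end{equation}

Fix calibration examples $z_1,\dots,z_k$ with smallest label $c$, a test object $x$,
and numbers $u,T>c$.
Let $P'$ be the uniform distribution on the list $z_1,\dots,z_k,(x,T)$,
and let $P_\epsilon$ be its mixture with $z_0$, as in the definition of a permissive class.
For small $\epsilon>0$, the universal selector $S$ is perfectly calibrated under $P_\epsilon$.
In particular, it is a.s.\ bounded given each of the finitely many possible data sequences.
So the value of $\E(Y-S;S\le u)$ under $P_\epsilon$ is a polynomial in $\epsilon\in[0,1]$.
It vanishes for all small $\epsilon>0$, and hence also for $\epsilon=1$.
We can therefore apply \eqref{eq:basic} under $P'$.
Keeping only the data sequence $z_1,\dots,z_k,(x,T)$ on its left-hand side, we get
\[
  (k+1)^{-(k+1)}(T-c)\Prob(U\le u\mid z_1,\dots,z_k,x)\le u-c.
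\]
The probability here is over the regressor's random numbers and does not depend on $T$.
Letting $T\to\infty$ and then $u\to\infty$ shows that $U=\infty$ a.s.
The proof of $L=-\infty$ is symmetric.

\subsection{Proof of Theorem~\ref{thm:price}}

We keep the notation of the proof of Theorem~\ref{thm:validity}
and set $\psi(x):=x\ln(1+D/x)$.
The added width is $\Gamma:=(a-\hat y^*)_++(\hat y_*-b)_+$.

On $A$, let $\bar a:=\max\{t\in J:F^+(t)\le\Delta/V+\gamma\}$,
which is a function of $(B,V)$.
By Lemma~\ref{lem:stability}, $a\le\bar a$.
Since $S_0\le\hat y^*$ and $F^+\le D+\Delta$ on $J$,
\begin{align*}
  \E\bigl((a-\hat y^*)_+\mid B,V\bigr)
  &\le\E\bigl((\bar a-S_0)_+\mid B,V\bigr)\\
  &=F^+(\bar a)
  \le\min(\Delta/V,D+\Delta)+\gamma.
\end{align*}
The integral of the last expression over $V$ is $\psi(\Delta)+\Delta+\gamma$.
The same bound holds for the lower end.
As $2\gamma\le\Delta$, we get $\E(\Gamma\mid B)\le2\psi(\Delta)+3\Delta$ on $A$.

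Outside $A$, $\Gamma$ is at most the length $D+2\Delta$ of $J$.
Since $d(y)\ge D$ for $y\notin W$, \eqref{eq:tail} implies $(1-q)D\le q\delta$.
Hence
\[
  \E\Gamma
  \le\E\bigl(2\psi(\Delta)+3\Delta\bigr)+(1-q)D
  \le\E\bigl(2\psi(\Delta)+3\Delta\bigr)+\delta.
\]
The variable $N$ is binomial with parameters $k$ and $q$, and so
\[
  \E\frac1{N+1}\le\frac1{q(k+1)}\le\frac{1+\delta/D}{k+1}.
\]
Therefore, $\E\Delta\le\bar\Delta$.
The function $\psi$ is increasing and concave, and $\delta\le\bar\Delta$,
so Jensen's inequality gives $\E\Gamma\le2\psi(\bar\Delta)+4\bar\Delta$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Set $\ell:=\ln(1/\delta)$ and $t_j:=\delta\ell^5(1+1/\ell)^j$.
Let $n$ be the largest integer with $t_n\le1/2$, so that $n=(1+o(1))\ell^2$.
For $j=1,\dots,n$, the cell $K_j:=[t_{j-1},t_j]$ has length at least $\delta\ell^4$;
let $c_j$ be its midpoint.
Under $P_\delta$, let $X=Y$ be uniformly distributed on the $2n$ points $c_j$ and $1-c_j$.

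Consider a regressor valid for $\PPP([0,1],\delta)$.
Enlarging its intervals preserves validity,
and so we may assume that they always contain the test object.
We then have to bound $w:=\E(U-L)$ from below, and we may assume $w\le2\delta\ell$.
Unless stated otherwise, the data are generated from $P_\delta$.

Let $I_j$ be the interval output for the test object $c_j$.
Its expected length is at most $2nw$, and it contains $c_j$.
By Markov's inequality,
\begin{equation}\label{eq:inside}
  \Prob(I_j\not\subseteq K_j)\le\frac{2nw}{\delta\ell^4/2}\le\frac{8n}{\ell^3}=o(1).
\end{equation}

Now fix $j$.
Mix $P_\delta$ with the example $(c_j,T)$, giving the latter a small weight $\epsilon$,
where $T:=\delta(1-\epsilon)/\epsilon>1$.
The mixture is in $\PPP([0,1],\delta)$.
Under it there is, therefore, a selector $S$ with $\E(Y-S;S\in K_j)=0$.
If the test example is $(c_j,T)$, then
\[
  (Y-S)\one_{\{S\in K_j\}}\ge(T-1)\one_{\{I_j\subseteq K_j\}}.
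\]
Otherwise $Y=X$, and
\[
  (S-Y)\one_{\{S\in K_j\}}
  \le\kappa_j:=\bigl(\min(U,t_j)-X\bigr)_+\one_{\{U\ge t_{j-1}\}}\in[0,1].
\]
So $\epsilon(T-1)\Prob(I_j\subseteq K_j)\le\E\kappa_j$ under the mixture.
As $\epsilon\to0$ with $k$ fixed, $\epsilon(T-1)\to\delta$,
and the distribution of the data converges in total variation to that under $P_\delta$.
Hence, under $P_\delta$,
\begin{equation}\label{eq:cell}
  \delta\Prob(I_j\subseteq K_j)\le\E\kappa_j.
\end{equation}

It remains to sum over the cells.
If $t_j\le U$, then $\kappa_j=(t_j-X)_+\le(U-X)t_j/U$, because $0\le X\le U$.
The sum of $t_j/U$ over these $j$ is at most $\sum_{i\ge0}(1+1/\ell)^{-i}=\ell+1$.
At most one further $\kappa_j$ is nonzero, and it does not exceed $U-X$.
Thus $\sum_j\kappa_j\le(\ell+2)(U-X)$,
and \eqref{eq:inside} and \eqref{eq:cell} give
\[
  \E(U-X)\ge\frac{(1-o(1))n\delta}{\ell+2}=(1-o(1))\delta\ell.
\]
Both $P_\delta$ and $\PPP([0,1],\delta)$ are invariant under $(x,y)\mapsto(1-x,1-y)$,
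and so the same bound holds for $\E(X-L)$.
Adding the two bounds proves the first statement.

For the second statement, notice that $S_0=X$ for noiseless data and $m=0$,
so that $X\in[L,U]$.
Now apply Theorem~\ref{thm:price}
together with Lemma~\ref{lem:width} below for $M=1$ and $p=2$.
Since $\psi$ is subadditive, replacing $\bar\Delta$ by $\delta$ costs only $O(\ln k/k)$.

\subsection{Proof of Theorem~\ref{thm:moments}}

We need a bound on the width before stretching.

\begin{lemma}\label{lem:width}
  Let $p>1$, $P\in\PPP_p$, $W\subseteq[-M,M]$, and $m=0$.
  Then, for a constant $C_p$ depending only on $p$,
  \[
    \E(\hat y^*-\hat y_*;A)\le C_p\Bigl(\sqrt{\frac Mk}+\frac{M\ln(1+M)}{k}\Bigr).
  \]
\end{lemma}

\begin{proof}
  Let $j$ range over the regular examples among all $k+1$,
  and let $f_j$ be the fitted values of the isotonic regression for them.
  Let $u_j\ge f_j$ be the fitted value at $r_j$ after $y_j$ alone is replaced by $C^*$.
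  By exchangeability,
  \[
    \E(\hat y^*-S_0;A)=\frac1{k+1}\E\sum_j(u_j-f_j).
  \]
  Replacing $y_j$ by $C^*$ decreases no fitted value, by (I1),
  and increases their sum by at most $2M$, by (I2).
  The new fitted values at all $r_i\ge r_j$ are at least $u_j$.
  Hence $\sum_{i:r_i\ge r_j}(u_j-f_i)_+\le2M$.
  For $t\in\R$, let $E_t:=\{i:f_i<t<u_i\}$.
  Applying the last inequality to an element $j\in E_t$ with the smallest $r_j$, we get
  \[
    \sum_{i\in E_t}(t-f_i)\le2M.
  \]
  Fix $\lambda>0$ and set $\rho(t):=\min\{\lambda(1+|t|)^p,(1+|t|)/2\}$.
  Then
  \[
    |E_t|\le\bigl|\{i:0<t-f_i<\rho(t)\}\bigr|+\frac{2M}{\rho(t)}.
  \]
  If $0<t-f_i<\rho(t)$, then $1+|t|\le2(1+|f_i|)$,
  and so $t-f_i<\lambda2^p(1+|f_i|)^p$.
  Integrating over $t\in[-M,M]$ gives
  \begin{align*}
    \sum_j(u_j-f_j)&=\int_{-M}^M|E_t|\,\mathrm{d}t\\
    &\le\lambda2^p\sum_j(1+|f_j|)^p+2M\Bigl(\frac2{\lambda(p-1)}+4\ln(1+M)\Bigr).
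  \end{align*}
  By (I2) and Jensen's inequality, $\sum_j(1+|f_j|)^p\le\sum_j(1+|y_j|)^p$,
  and the expectation of the latter sum is at most $2^p(k+1)$.
  Take $\lambda:=\sqrt{M/k}$, and treat $S_0-\hat y_*$ symmetrically.
\end{proof}

For both choices $M^p\ge2$,
and so validity follows from \eqref{eq:inclusion} and Theorem~\ref{thm:validity}.
Also, $\bar\Delta=O(M^{1-p}+M/k)$ and $D/\bar\Delta\le k+1$.
By Theorem~\ref{thm:price}, the added width is
\[
  O\bigl((M^{1-p}+M/k)\ln k\bigr),
\]
which gives (a).

For (b), irregular test examples contribute at most $2M\Prob(|Y|>M)\le2M^{1-p}$
to $\E(\hat y^*-\hat y_*)$.
Together with Lemma~\ref{lem:width} this gives
\[
  \E(U-L)=O\bigl(\sqrt{M/k}+M^{1-p}\ln k+(M/k)\ln k\bigr).
\]
For our choice of $M$, the first two terms are of the claimed order
and the third is of smaller order.

\subsection{Proof of Theorem~\ref{thm:moments-lower}}

For (a), let $[L_0,U_0]$ be the output when all calibration examples are $(x,0)$
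and the test object is $x$.
Consider the distribution in $\PPP_p$ under which $X=x$,
and $Y$ equals $(k+1)^{1/p}$ with probability $1/(k+1)$ and $0$ otherwise.
Its mean label is $\theta:=(k+1)^{-(p-1)/p}$.
All calibration labels are $0$ with probability $(1-1/(k+1))^k\ge1/\e$.
So \eqref{eq:basic} with $c=0$ gives
\[
  \frac{\theta}{\e}\Prob(U_0\le u)\le u\quad\text{for all }u>0.
\]
Hence $U_0>0$ a.s.\ and $\E U_0\ge\theta/(2\e)$.
Symmetrically, $\E(-L_0)\ge\theta/(2\e)$.

For (b), set $T:=(k/2)^{1/p}$ and $w:=\sqrt{T/k}/10$.
Let $Y=X$, where $X$ equals $T$ with probability $1/k$
and is uniform on $[0,1/2]$ otherwise.
This distribution is in $\PPP_p$.
Fix a test object $x\in[1/8,1/4]$ and consider three events.
\begin{itemize}
\item
  Some calibration label equals $T$.
  This has probability at least $1-1/\e$.
\item
  Some calibration label is at most $1/8$.
  This has probability tending to $1$.
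\item
  At most $T/(2w)$ calibration objects lie in $[x,x+w]$.
  By Markov's inequality, this has probability at least $1-4kw^2/T=0.96$.
\end{itemize}
For large $k$, all three hold with probability at least $1/2$; suppose they do.

In the fit defining $\hat y_*$, each label (including the added one)
is at most its base prediction.
So $\hat y_*\le x$, by (I1).

In the fit defining $\hat y^*$, the added pair is $(x,T)$,
and each label is at least its base prediction.
Consider the pairs in the block of $(x,T)$ whose base predictions are at least $x$.
By (I2) and (I3), their mean label is at most $\hat y^*$.
Therefore,
\[
  T-\hat y^*\le\sum_{i:x_i\ge x}(\hat y^*-x_i)_+.
\]
If $\hat y^*\le x+w$, the right-hand side is at most $w\cdot T/(2w)=T/2$.
Then $T/2\le\hat y^*\le x+w$, which is false for large $k$.

So the width exceeds $w$ with probability at least $1/2$ for each $x\in[1/8,1/4]$.
Since $\Prob(X\in[1/8,1/4])\ge1/8$, the expected width is at least $w/16$,
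which is of order $k^{-(p-1)/(2p)}$.

\end{document}
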